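# On the Size of the Stability-Plasticity Dilemma in Continual Meta-Learning: Minimax Rates and Memory Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

In Continual Meta-Learning (CML), a learner meets a non-i.i.d. sequence of few-shot tasks. What it can carry from task to task is limited by its memory and by changes of environment. We determine what any algorithm can achieve, for arbitrary families of real-valued predictors and noisy tasks under the absolute loss.

First, for every notion of task relatedness, the minimax average excess risk equals a block Rademacher complexity up to one logarithmic factor. Second, memory and change act through the same curve. Up to logarithms, a learner with $B$ bits does no better than if the environment changed every $W_B$ tasks, for an explicit $W_B$. A fixed window attains the resulting error $\varepsilon$ with $\tilde O(B/\varepsilon^2)$ stored examples. Third, this memory overhead measures the dilemma. It is unavoidable in general for learners that adapt at the optimal speed. It vanishes for every family when changes are rare enough, and without noise $O(B)$ examples suffice.

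## 1 Introduction

A system that learns throughout its life must hold on to what it knows (stability) and revise it quickly when the world changes (plasticity). Chen, Shui, Han and Marchand [1] formalized this tension for CML. Tasks arrive one at a time, each with $m$ i.i.d. examples. The sequence falls into slots of related tasks, and performance is the Average Excess Risk (AER). They bound the AER of an algorithm that keeps one initialization, and leave open the theory of learners with more memory. They also observe experimentally that a fixed window can do as well as knowing the change points.

Upper bounds for one algorithm cannot show that a dilemma exists. Two questions remain: *(1) What is the best AER of any learner with a given memory and slot length? (2) Do small memory and fast adaptation conflict, and by how much?* Our contributions are the following.

**A minimax theory for arbitrary predictors** Theorem 5.1 characterizes the optimal AER for every set of admissible predictor sequences. It assumes no parametrization, convexity of the class, or quadratic growth. The difficulty is the lower bound. A CML learner sees labeled data from a task before being tested on it, so the usual random-label argument fails. We instead run the learner at geometrically decreasing noise levels and use its outputs as the links of a chaining argument.

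**One curve for stability and plasticity** Theorem 5.2 shows that a memory limit acts like a limit on the slot length. A fixed window matches the lower bound up to logarithms, with an overhead in memory.

**The size of the dilemma** Theorem 5.3 removes that overhead for long slots. Theorem 5.4 proves it necessary for short slots: some families can be learned slowly with one model in memory, but learning them at the optimal speed takes a constant fraction of the raw data. For noiseless classification, Theorem 6.1 gives matching errors up to universal constants.

## 2 Related work

**Meta-learning** Our environments are Baxter's hypothesis spaces [2], without his assumption of i.i.d. tasks. Upper bounds for adversarial task sequences appear in [1, 3, 4]. Wang, Zhang and Vinayak [5] bound the samples and memory of one lifelong algorithm for general function classes. We prove lower bounds against all algorithms, for each family.

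**Between statistical and online learning** Our complexity belongs to the family of constrained sequential Rademacher complexities [6]. The forecaster that attains it is the standard potential method [7, 8]. Wu, Grama and Szpankowski [9] treat changing distributions in the worst case over VC classes.

The closest work is by Aberlé, Quinn and Saday [10]. They introduce the *epoch dimension* for a single binary concept under piecewise i.i.d. sampling. They also show that the labelings which leave much dimension for later epochs form a class of small VC dimension. Related trees appear in [11]. Section 6.1 adapts this dimension and this idea, and its contribution is the dependence on memory.

**Learning with bounded memory** Chen, Papadimitriou and Peng [12] study the memory needed to solve all past tasks without new examples, whereas CML permits relearning from a few. Raz [13] proved that fast parity learning needs quadratic memory. For labels with bias $\varepsilon$, Garg, Kothari, Liu and Raz [14] proved that $\Omega(d^2/\varepsilon)$ bits or exponentially many samples are needed. Theorem 5.4 raises this to $\Omega(d^2/\varepsilon^2)$ at the optimal sample size, and is weaker beyond $d/\varepsilon^3$ samples. Peng and Rubinstein [15] track experts much faster than Theorem 5.3 does, using memory polylogarithmic in their number.

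**Borrowed tools** Chaining with information bounds appears in [16]. Random libraries resemble the probabilistic representations of [17]. The indexing argument on trees follows [18], and the choice of a random time scale follows [19, 20]. One-inclusion prediction and the shifting argument are from [21].

## 3 Problem setup

Let $\mathcal X$ be countable. A predictor is a function $w:\mathcal X\to[-1,1]$, and a task is a distribution $\mu$ on $\mathcal X\times[-1,1]$. The risk is $\mathcal L_\mu(w)=\mathbb E|w(x)-y|$, and the excess risk is $\mathrm{exc}_\mu(w)=\mathcal L_\mu(w)-\min_{w'}\mathcal L_\mu(w')$. Tasks $\mu_1,\dots,\mu_T$ are fixed in advance, and task $t$ supplies $S_t\sim\mu_t^m$.

### 3.1 Base learner and meta learner

The base learner maps a meta-parameter $u_t$ and the sample $S_t$ to a predictor $w_t$. The meta learner maps $(u_t,S_t)$ to $u_{t+1}$. Both maps are arbitrary measurable functions, and may depend on $t$ and on a read-only random seed. A learner *has $B$ bits* if each $u_t$ takes at most $2^B$ values, where $B\ge1$ is an integer. Work within a task is unrestricted.

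### 3.2 Environments

A notion of task relatedness is a nonempty set $\mathcal F$ of predictor sequences $f=(f_1,\dots,f_T)$. A task sequence is *admissible* if, for some $f\in\mathcal F$, each $f_t$ minimizes $\mathcal L_{\mu_t}$.

An *environment* is a nonempty set $H$ of predictors. Its tasks are those with a risk minimizer in $H$. Fix a nonempty family $\mathbb H$ of environments. Let $\mathcal F_{T,N}$ contain the sequences that split into at most $N$ consecutive slots, each inside one $H\in\mathbb H$. The learner knows $\mathbb H$, but not the change points or the environments used. We write $T=NM$ with $M$ an integer. Tasks may recur, so forgetting a task that cannot be relearned from $m$ examples is penalized.

### 3.3 Continual Meta-Learning objective

As in [1], $\mathrm{AER}=\frac1T\sum_t\mathbb E\,\mathrm{exc}_{\mu_t}(w_t)$. Let $\mathrm{AER}^*(\mathcal F)$ be its minimax value over admissible sequences with unlimited memory. Let $\mathrm{AER}^*(M,N,B)$ be the minimax value for $\mathcal F_{NM,N}$ with $B$ bits.

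With $x_t\in\mathcal X^m$ and independent uniform $\sigma_t\in\{\pm1\}^m$, the *block Rademacher complexity* is
$$\mathfrak R(\mathcal F)=\frac1{mT}\sup_{x_1}\mathbb E_{\sigma_1}\cdots\sup_{x_T}\mathbb E_{\sigma_T}\ \sup_{f\in\mathcal F}\sum_{t=1}^T\sum_{i=1}^m\sigma_{t,i}f_t(x_{t,i}).\tag{1}$$
The curve of the family $\mathbb H$ is $\rho(W)=\mathfrak R(\mathcal F_{W,1})$.

We also need an offline benchmark for memory. A *library* is a random collection $(\mathcal A_u)_{u\le2^B}$ of maps from $m$ examples to predictors. Define
$$\mathsf S(B)=\inf_{\text{libraries}}\ \sup_\tau\ \mathbb E\min_u\ \mathbb E_{\mu\sim\tau,\,S\sim\mu^m}\mathrm{exc}_\mu(\mathcal A_u(S)),$$
where $\tau$ is uniform on a finite list of tasks from one environment. This is the error when an advisor who knows $\tau$ writes the $B$ bits.

## 4 Balancing memory and adaptation

### 4.1 An illustrative example

Let an environment be any set of at most $K$ binary predictors on $d$ points, plus one point with a fixed label. Tasks are noiseless, and $m\ge d\ge\log_2K\ge1$. Theorem 6.1 gives two regimes.

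- With at most $Kd/8$ bits, the error is $\Omega(d/m)$ however long the slots are. This is the rate of learning each task from scratch.
- With $O(Kd)$ stored examples, the optimal error is $\Theta(\min\{d,\ Kd/M+\log K\}/m)$.

So the $O(1)$-model and $O(K)$-model designs contrasted in [1] differ in power, whatever algorithms they use.

### 4.2 Windowed algorithm

Consider a protocol in which the $m$ instances of a task are shown together. The labels then follow one at a time, each after a prediction $p_{t,i}$. Let $c_{t,i}\in[-1,1]$ be minus a subgradient of the loss at $p_{t,i}$.

The *potential* is $mT$ times the right side of (1), with the revealed instances substituted for their suprema and the known $c_{t,i}$ for their signs. Let $\Phi(c)$ be its value when the next coefficient is $c$. The *forecaster for $\mathcal F$* predicts $(\Phi(1)-\Phi(-1))/2$.

Any forecaster gives a base learner. Let $p_{t,i}[x]$ be its $i$-th prediction when task $t$ is replayed with $x_{t,i}$ replaced by $x$, and set
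$$w_t(x)=\frac1m\sum_{i=1}^mp_{t,i}[x].\tag{2}$$

**Algorithm 1** Windowed CML, with window length $W$

1. Empty the buffer after every $W$ tasks.
2. Form one expert for each way to cut the current window into intervals, with prior weight proportional to $W^{-\#\text{cuts}}$. On an interval of length $l$, the expert runs the forecaster for $\mathcal F_{l,1}$.
3. Combine the experts by exponential weights with rate $\eta=2\sqrt{\ln(eW)/(mW)}$, updating after every example. Recompute weights and potentials from the buffer.
4. Output (2) for the combined forecaster, and append $S_t$ to the buffer.

## 5 Main theorems

The proofs are in Appendix B. We begin with unlimited memory.

**Theorem 5.1.** *For every $\mathcal F$, $m$ and $T$, the value $\alpha=\mathrm{AER}^*(\mathcal F)$ satisfies*
$$\alpha\le\mathfrak R(\mathcal F)\le41\,\alpha\ln(e/\alpha).$$
*Moreover, for any convex 1-Lipschitz loss and any tasks, the learner (2) has average risk at most $\mathfrak R(\mathcal F)$ above that of each $f\in\mathcal F$.*

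Write $\underline\rho(W)=c_0\rho(W)/\ln(e/\rho(W))$, where $c_0>0$ is a small universal constant. The *memory horizon* is
$$W_B=\min\{W:\ mW\underline\rho(W)^2\ge8B\},\qquad\min\emptyset=\infty.$$

**Theorem 5.2.** *For every $\mathbb H$, $m$, $M$, $N$ and $B$, put $W=\min\{M,W_B\}$.*

*(i) $\mathrm{AER}^*(M,N,B)\ge\underline\rho(W)/2$.*

*(ii) Algorithm 1 stores at most $128B/\underline\rho(W)^2$ examples and has*
$$\mathrm{AER}\le\underbrace{2\rho(W)}_{\text{learning an environment}}+\underbrace{2\sqrt{\ln(eW)/(mW)}}_{\text{unknown change points}}.$$

**Which factors matter** Slot length and memory enter only through the smaller of two horizons. If two predictors in $\bigcup\mathbb H$ differ by a constant at some instance, then $\rho(W)=\Omega(1/\sqrt{mW})$, so the two error bounds agree up to logarithms. The lower bound holds even when the change points are announced. In the minimax sense, a fixed window is therefore nearly as good as a change-point oracle.

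The two parts use different amounts of memory: $B$ bits against $\tilde O(B/\rho^2)$ examples. The next two theorems explain this gap.

**Theorem 5.3.** *For every $\mathbb H$, $m$, $M$, $N$ and $B$, we have $\mathrm{AER}^*(M,N,B)\ge\mathsf S(B)$. Conversely, for every $\delta\in(0,1/2]$ there is $M_0(B,\delta)$ with the following property. If $M\ge M_0$, some learner with $B+O(\log(B/\delta))$ bits and $m+1$ examples per task has $\mathrm{AER}\le\mathsf S(B)+8\delta$.*

Given enough time, a continual learner thus uses its memory almost as well as an advisor who knows the environment. It cannot always do so quickly.

**Theorem 5.4.** *Let $\mathcal X=\mathbb F_2^d$, and let the environments be the singletons $\{\chi_s\}$, where $\chi_s(x)=(-1)^{\langle s,x\rangle}$. Suppose that $d$ exceeds a universal constant, $0<\varepsilon\le1/2$, and*
$$100m\le d/\varepsilon^2\le mM\le2^{d/100}.$$
*If a learner with $B$ bits has $\mathrm{AER}\le\varepsilon/2$ on all admissible sequences with labels $\pm1$, then*
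$$B\cdot mM\ \ge\ 10^{-5}\,d^3/\varepsilon^4.$$

*Remark 5.5.* For this family $\mathsf S(d)=0$, so $d+O(\log(d/\varepsilon))$ bits suffice when slots are long. Also $\rho(W)\le\sqrt{2d/(mW)}$ by Fact A.4, so slots with $mM=\Theta(d/\varepsilon^2)$ suffice when all their data are stored. At that speed, Theorem 5.4 requires $\Omega(d^2/\varepsilon^2)$ bits, which is the size of those data up to a constant. Hence the overhead in Theorem 5.2, one example's length times $\varepsilon^{-2}$, is optimal up to logarithms.

## 6 Results on specific families

The proofs are in Appendix C.

### 6.1 Noiseless classification

Here predictors take values $\pm1$, each task is labeled by a predictor of its environment, and the loss is 0-1. We assume that all predictors in $\bigcup\mathbb H$ agree on some instance $x_0$. Only the lower bound uses this assumption.

For $\mathcal V\subseteq\mathbb H$ and a set $A$ of examples, let $\mathcal V|A$ contain those $H\in\mathcal V$ with a predictor consistent with $A$. Set $D(\emptyset,j)=-\infty$. For $\mathcal V\neq\emptyset$, set $D(\mathcal V,0)=0$ and
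$$D(\mathcal V,j)=\max_{0\le k\le m}\ \max_{x_1,\dots,x_k}\ \min_{y\in\{\pm1\}^k}\Big[k+D\big(\mathcal V|\{(x_i,y_i)\}_{i\le k},\,j-1\big)\Big].$$
Write $D(W)=D(\mathbb H,W)$. For singleton environments and $m=\infty$, this is the epoch dimension of [10].

**Theorem 6.1.** *Let $W'_B=\min\{W:D(W)\ge8B\}$, $W=\min\{M,W'_B\}$ and $\varepsilon=D(W)/(mW)$. Every learner with $B$ bits has worst-case AER at least $\varepsilon/100$. Some learner storing at most $16B$ examples, grouped by task, has AER at most $3\varepsilon$.*

In Section 4.1, counting predictor sequences gives $D(W)\le\min\{Wd,\ Kd+W\log_2K\}$. Asking for all $d$ labels, or repeatedly for the same $\lfloor\log_2K\rfloor$ labels, gives $D(W)\ge\max\{d\min(W,K),\ W\lfloor\log_2K\rfloor\}$. The two regimes follow.

### 6.2 Non-convex parametric models

**Corollary 6.2.** *Let $h_\theta(x)\in[-1,1]$ be $L$-Lipschitz in $\theta\in\mathbb R^d$, and let the loss be convex and 1-Lipschitz in the prediction. Consider the sequences with $\frac1T\sum_t\|\theta_t-\phi_t\|^2\le V^2$, where $\phi_t$ is constant on each of $N$ slots and $\|\phi_t\|\le R$. Some learner has average risk exceeding that of every such sequence by at most*
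$$O\Big(L\sqrt{d/m}\,\big(V+R/\sqrt M\big)\Big).$$

The non-convex guarantee of [1] covers general Lipschitz losses under quadratic growth. It decays as $m^{-1/4}$ and does not vanish as $V\to0$ and $M\to\infty$.

## 7 Conclusion

For every family of environments, one curve governs both the cost of change and the cost of limited memory. The two costs can be nearly minimized together at a bounded price in memory. That price is necessary in the worst case, smaller without noise, and negligible when changes are sufficiently rare.

# Appendix

## A Preliminaries

Information is in nats unless stated otherwise.

**Fact A.1 (Donsker–Varadhan).** $\mathbb E_PX\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^X$.

**Fact A.2 (Exponential weights [22]).** For convex losses in $[0,2]$ and prior $\pi$, the regret to expert $u$ over $n$ rounds is at most $\ln(1/\pi_u)/\eta+\eta n/2$.

**Fact A.3 (Fano).** Let $s$ be uniform on $2^d$ points, and let $\Sigma(G)$ be a set of at most $K<2^d$ points. Then $\Pr[s\in\Sigma(G)]\le(I(s;G)+\ln2)/\ln(2^d/K)$.

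**Fact A.4.** The expected maximum of $K$ centered sub-Gaussian variables with variance proxy $v$ is at most $\sqrt{2v\ln K}$.

**Fact A.5 (Talagrand [23, Section 8.6]).** Let $(X_a)_{a\in\mathcal U}$ be a centered process on a subset of Euclidean space, with $X_a-X_b$ sub-Gaussian of variance proxy $v\|a-b\|^2$. Then $\mathbb E\sup_aX_a\le C\sqrt v\,\mathbb E\sup_a\langle G,a\rangle$, where $G$ is standard Gaussian and $C$ is universal.

## B Missing proofs in Section 5

### B.1 Upper bound in Theorem 5.1

The function $\Phi$ is built by suprema and averages from affine functions with slopes in $[-1,1]$. It is therefore convex and 1-Lipschitz. So the prediction $p$ lies in $[-1,1]$, and
$$\Phi(c)\le\tfrac12(\Phi(1)+\Phi(-1))+cp\qquad(|c|\le1).$$
The average on the right is the potential before this step. Showing the instances of a new task cannot increase the potential. Summing over all steps and using convexity of the loss $\ell$, we get for every $f\in\mathcal F$
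$$\sum_{t,i}\big[\ell(p_{t,i},y_{t,i})-\ell(f_t(x_{t,i}),y_{t,i})\big]\le\sum_{t,i}c_{t,i}(f_t(x_{t,i})-p_{t,i})\le mT\,\mathfrak R(\mathcal F).\tag{3}$$
The function $p_{t,i}[\cdot]$ does not depend on $(x_{t,i},y_{t,i})$, and $p_{t,i}[x_{t,i}]=p_{t,i}$. By Jensen's inequality,
$$\mathbb E\mathcal L_{\mu_t}(w_t)\le\frac1m\sum_i\mathbb E\,\ell(p_{t,i},y_{t,i}).\tag{4}$$
Combining (4) with the expectation of (3) proves the claim. ∎

### B.2 Lower bound in Theorem 5.1

Since $\mathfrak R\le1$, it suffices to treat a learner with worst-case AER at most $\alpha\in(0,1]$ and then let $\alpha$ decrease to the minimax value.

Put $n=mT$. Fix any choices $x_t(\sigma_{<t})$ and $f^\sigma\in\mathcal F$ in (1), and let $v_{t,i}=f^\sigma_t(x_{t,i})$. We must bound $\mathbb E\langle\sigma,v\rangle$.

**Noise.** Let $Z_\lambda$ have density $\frac\lambda2\operatorname{sech}^2(\lambda z)$, and put $\psi_\lambda(a)=\lambda^{-1}\ln\cosh(\lambda a)$. We use three properties.

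1. $\mathbb E|a-Z_\lambda|-\mathbb E|Z_\lambda|=\psi_\lambda(a)$. Both sides vanish at $0$ and have derivative $\tanh\lambda a$.
2. $\mathrm{KL}(a+Z_\lambda\|Z_\lambda)\le2\lambda\psi_\lambda(a)$. The divergence equals $2\ln\cosh\lambda a+2\mathbb E\ln(1+\tanh\lambda a\,\tanh\lambda Z_\lambda)$, and the expectation is nonpositive by Jensen's inequality.
3. $\psi_{2\lambda}\le2\psi_\lambda$ and $\psi_\lambda(a+b)\le2\psi_\lambda(a)+2\psi_\lambda(b)$. These follow from $\cosh2a\le\cosh^4a$ and convexity.

Let $\lambda_j=2^{j+1}\alpha$ and $J=\lfloor2\log_2(1/\alpha)\rfloor$. For a vector $a$, write $\Psi_j(a)=\sum_{t,i}\psi_{\lambda_j}(a_{t,i})$.

**Runs of the learner.** Given $\sigma$, run the learner independently for $j=1,\dots,J$. In run $j$, task $t$ draws $i$ uniformly from $[m]$ and returns $x_{t,i}$ with label $v_{t,i}+Z_{\lambda_j}$, clipped to $[-1,1]$.

Clipping changes the loss of all predictions in $[-1,1]$ by the same amount. By property 1, $f^\sigma_t$ is a risk minimizer, so these tasks are admissible. Let $g^j_{t,i}=w_t(x_{t,i})$ in run $j$, and let $g^0=0$. Then
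$$\mathbb E\Psi_j(g^j-v)\le n\alpha\qquad(0\le j\le J).\tag{5}$$
For $j\ge1$ this is the learner's guarantee. For $j=0$ it follows from $\psi_\lambda(a)\le\lambda a^2/2$.

**Encoding the runs.** Let $\omega_j$ record the seed of run $j$, its sampled indices, and, for each example, the unclipped label minus $g^{j-1}_{t,i}$. By induction on $j$, the block $g^j_t$ is a function of $\omega_1,\dots,\omega_j$ and $\sigma_{<t}$.

Let $P_j$ be the law of $(\sigma,\omega_1,\dots,\omega_j)$. Let $Q_j$ be the same law, except that the recorded differences in each run $l$ are independent copies of $Z_{\lambda_l}$. Under $Q_j$, the signs are independent of all records. Each index $(t,i)$ is drawn once per run on average. So the chain rule, properties 2 and 3, and (5) give
$$\mathrm{KL}(P_j\|Q_j)\le\sum_{l=1}^j2\lambda_l\,\mathbb E\Psi_l(v-g^{l-1})\le\sum_{l=1}^j4\lambda_ln\alpha\le8\lambda_jn\alpha.$$

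**Chaining.** Put $a=g^j-g^{j-1}$. Under $Q_j$, the signs $\sigma_t$ are uniform given the records and $\sigma_{<t}$, which determine $a_t$. Integrating out $\sigma_T,\dots,\sigma_1$ in turn gives
$$\mathbb E_{Q_j}\exp\big(\lambda_j\langle\sigma,a\rangle-\lambda_j\Psi_j(a)\big)=1.$$
By Fact A.1, property 3 and (5),
$$\mathbb E\langle\sigma,g^j-g^{j-1}\rangle\le8n\alpha+2\mathbb E\Psi_j(g^j-v)+2\mathbb E\Psi_j(v-g^{j-1})\le14n\alpha.$$
Finally, $|b|\le\psi_\lambda(b)+1/\lambda$ for real $b$, and $\lambda_J\ge1/\alpha$. So $\mathbb E\|v-g^J\|_1\le2n\alpha$. Altogether,
$$\mathbb E\langle\sigma,v\rangle\le n\alpha(2+14J)\le41\,n\alpha\ln(e/\alpha).\qquad∎$$

### B.3 Proof of Theorem 5.2

Consider $\mathcal F_{W,1}$ with $2m$ examples per task. Its complexity is at least $\rho(W)/2$, because the choices in (1) may ignore the extra signs. By Theorem 5.1, we can fix $c_0$ so that its minimax AER is at least $\underline\rho(W)$, whether tasks supply $m$ or $2m$ examples.

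**Lower bound from change.** Build a sequence slot by slot. Once the earlier slots are fixed, the learner acts on the next $M$ tasks as a randomized learner for $\mathcal F_{M,1}$. Choose a nearly worst sequence for it. This gives $\mathrm{AER}^*(M,N,B)\ge\underline\rho(M)$.

**Lower bound from memory.** We show that, for every $W$,
$$\mathrm{AER}^*(M,N,B)\ \ge\ \mathsf S(B)\ \ge\ \underline\rho(W)-\sqrt{2B/(mW)}.\tag{6}$$

A learner with $B$ bits defines a library: draw its seed and a uniform time $t$, and take its $2^B$ base learners at that time. Now draw the tasks i.i.d. from any $\tau$ in the definition of $\mathsf S(B)$. The sequence is admissible, and $(\mu_t,S_t)$ is independent of $u_t$ and the seed. So the expected AER is at least the library's value on $\tau$. This proves the first inequality.

Conversely, a library gives a learner for $\mathcal F_{W,1}$ with $2m$ examples per task. Train every $\mathcal A_u$ on the first $m$ examples. Run exponential weights over $u$ on the other $m$, carrying the weights across tasks. Output the average of the $m$ weighted predictors used during the task. Each is independent of the example on which it was scored.

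By Fact A.2, the AER exceeds that of the best $\mathcal A_u$ by at most $\sqrt{2B\ln2/(mW)}$. Taking $\tau$ uniform on the $W$ tasks proves the second inequality.

If $W_B$ is finite, the right side of (6) at $W_B$ is at least $\underline\rho(W_B)/2$. This completes (i).

**Upper bound.** Put $R(l)=ml\rho(l)$. This function is nondecreasing, since an extra task can be ignored in (1). Splitting off the first task gives $R(l)\le R(1)+R(l-1)$.

Window boundaries and change points cut the sequence into at most $\lceil T/W\rceil+N-1\le2T/W$ intervals. In each window, compare with the expert that makes exactly these cuts. By (3), these experts have total regret at most $(2T/W)R(W)$.

The prior weights in a window sum to at most $(1+1/W)^{W-1}\le e$. So by Fact A.2, combining the experts adds at most
$$\frac{2T\ln(eW)}{W\eta}+\frac{\eta mT}2=2mT\sqrt{\frac{\ln(eW)}{mW}}.$$
The AER bound follows from (4).

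At most $m(W-1)$ examples are carried between tasks. Suppose $W\ge2$. Then $W-1<W_B$, so $m(W-1)\underline\rho(W-1)^2<8B$. Also $R(W)\le2R(W-1)$, which gives $\underline\rho(W-1)\ge\underline\rho(W)/4$. The memory bound follows. ∎

### B.4 Proof of Theorem 5.3

The lower bound is in (6). For the converse, put
$$K=2^B,\quad r=\lceil2\ln(2K)/\delta^2\rceil,\quad q=\lceil K/\delta\rceil,\quad J=\lceil qK/\delta^2\rceil,\quad M_0=2rq^J/\delta.$$
Use the seed to draw a library of value at most $\mathsf S(B)+\delta$ and a uniform scale $j\in[J]$.

**The learner.** Divide time into epochs of length $rq^J$. Divide each epoch into periods of length $rq^j$, and each period into $q$ equal parts.

In part $u\le K$ of a period, the learner outputs anything and tests $\mathcal A_u$. It splits the part into $r$ equal pieces and picks a uniform task in each. On that task it trains $\mathcal A_u$ on $m$ examples and evaluates the loss on the last one. It rounds the loss to $\{0,2\}$ without bias. The score of $u$ is the mean of these $r$ values.

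In the remaining parts, the learner uses the index with the lowest score. It stores one index and two counters, which takes $B+2\lceil\log_2(r+1)\rceil$ bits.

**Analysis.** Fix the library and a complete epoch. Let $g_t(u)=\mathbb E\mathcal L_{\mu_t}(\mathcal A_u(S))\in[0,2]$, and let $\bar g_I$ be the average of $g_t$ over an interval $I$.

For a uniform task of the epoch, consider the nested intervals of lengths $rq^J,\dots,rq,r$ that contain it. The averages over these intervals form a martingale in $[0,2]^K$. Its squared increments have total expectation at most $K$. So for a uniform scale and period $I$, with parts $I_1,\dots,I_q$,
$$\mathbb E\sum_{u\le K}\big(\bar g_{I_u}(u)-\bar g_I(u)\big)^2\le\mathbb E\sum_{a\le q}\|\bar g_{I_a}-\bar g_I\|^2\le qK/J\le\delta^2.$$

The score of $u$ has mean $\bar g_{I_u}(u)$ and variance proxy $1/r$. By Fact A.4, the largest absolute scoring error has expectation at most $\delta$. Hence the selected index is within $4\delta$ of $\min_u\bar g_I(u)$ in expectation. It is independent of the later samples, and the testing parts add at most $2\delta$.

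The average over periods of $\min_u\bar g_I(u)$ is at most the minimum for the whole epoch. So an epoch inside one slot has expected average excess risk at most $\mathsf S(B)+7\delta$. At most $N$ epochs are incomplete or cross a change point, and they add at most $2rq^J/M\le\delta$. ∎

### B.5 Proof of Theorem 5.4

For an example $z=(x,y)$, write $z(s)=y\chi_s(x)$. Let $P_\circ$ be the uniform law on $k$ examples, with expectation $\mathbb E_\circ$. Let $P_s$ have density $\Lambda_s=\prod_{l\le k}(1+\varepsilon z_l(s))$. Under $P_\circ$, the variables $z_l(s)$ are centered and orthonormal as $s$ varies. Put $\gamma=2^{1-d/6}$.

**Lemma B.1.** *Let $k\varepsilon^2\le d/100$ and $d\geq3$. Let $s\sim\pi$ with $\max_s\pi(s)\le2^{1-0.9d}$, and let $Z\sim P_s$.*

*(a) If $\beta(\cdot)$ is determined by $Z$ and $\sum_s\beta(s)^2\le2^{d/2}$, then $\mathbb E\beta(s)\le\gamma$.*

*(b) If $U$ is a function of $Z$ with at most $2^B$ values, then $I(s;U)\le3\varepsilon^2B/d+3k\gamma$.*

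*Proof.* (a) We have $\mathbb E_\circ\Lambda_s^2=(1+\varepsilon^2)^k\le e^{d/100}$. Cauchy–Schwarz under $\pi\otimes P_\circ$ gives
$$\mathbb E\beta(s)\le\big(e^{d/100}\,2^{1-0.9d}\,2^{d/2}\big)^{1/2}\le\gamma.$$

(b) Let $q_l$ be the law of $z_l$ given $(U,z_{<l})$ under $P_\circ$. Let $R_l$ indicate that $q_l(z_l)>2^{-d/2}$, in which case we call example $l$ *remembered*. Put
$$\beta_l(s)=\sum_{z:\,q_l(z)\le2^{-d/2}}q_l(z)z(s).$$
By Parseval's identity, $\sum_s\beta_l(s)^2\le2^d2^{-d/2}$, so part (a) applies to $\beta_l$.

Write $P^U$ for the law of $U$ under $P$. The chain rule gives
$$I(s;U)\le\mathbb E\,\mathrm{KL}(P_s^U\|P_\circ^U)=\sum_l\mathbb E\Big[\ln(1+\varepsilon z_l(s))-\mathrm{KL}\big(P_s(z_l\in\cdot\mid U,z_{<l})\,\|\,q_l\big)\Big].$$
Bound each divergence from below by Fact A.1, using the test function $\ln\big(1+\varepsilon z(s)\mathbf 1\{q_l(z)\le2^{-d/2}\}\big)$. With $\ln(1+a)\le a$, this yields
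$$I(s;U)\le\varepsilon\sum_l\big(\mathbb E[R_lz_l(s)]+\mathbb E\beta_l(s)\big).\tag{7}$$

Let $\Lambda_s'$ be $\Lambda_s$ without its $l$-th factor. Since $z_l(s)^2=1$,
$$\mathbb E[R_lz_l(s)]=\varepsilon\,\mathbb E_\circ R_l+\mathbb E_\circ\Big[R_l\sum_s\pi(s)\Lambda'_sz_l(s)\Big]+\varepsilon\,\mathbb E_\circ\Big[R_l\sum_s\pi(s)(\Lambda'_s-1)\Big].$$
Each sum over $s$ has orthogonal terms under $P_\circ$. Its squared $L_2$ norm is therefore at most $e^{d/100}\sum_s\pi(s)^2\le\gamma^2$. Thus $\mathbb E[R_lz_l(s)]\le\varepsilon\mathbb E_\circ R_l+2\gamma$.

It remains to count the remembered examples. Let $a=2^{d+1}q_l$ be the density of $q_l$ relative to the uniform law. Then $\mathrm{KL}(q_l\|\mathrm{unif})$ is the uniform average of $a\ln a-a+1\ge0$. Where $a>2^{d/2+1}$, this integrand is at least $a(d/3)\ln2$. Hence
$$\frac{d\ln2}3\sum_l\mathbb E_\circ R_l\le\sum_l\mathbb E_\circ\mathrm{KL}(q_l\|\mathrm{unif})=I_{P_\circ}(Z;U)\le B\ln2.$$
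Substituting these bounds in (7) proves (b). ∎

**Proof of the theorem.** In each slot, draw a fresh uniform $s$ and use the task with example density $1+\varepsilon z(s)$ throughout. The excess risk of $w$ is $\varepsilon(1-\hat w(s))$, where $\hat w(s)=\mathbb E_x[w(x)\chi_s(x)]$ and $\sum_s\hat w(s)^2\le1$. Fix a slot, a seed and an initial state for which $\mathbb E\hat w_t(s)$ averages at least $1/2$ over the slot.

Put $n=mM$. Split the slot into segments of $\lfloor d/(100m\varepsilon^2)\rfloor$ tasks, the last possibly shorter. Their number $J$ satisfies $J\le201n\varepsilon^2/d$ and $J\le n$.

We build a transcript $G$ that stops when the secret becomes too predictable. After each segment, unless the transcript has stopped, do the following.

1. Append the learner's state. Let $\pi'$ be the resulting posterior of $s$, and let $\Sigma=\{s':\pi'(s')>2^{-0.9d}\}$.
2. Append a flag, equal to $1$ if $s\in\Sigma$ or $\pi'(\Sigma)>1/2$. Stop if the flag is $1$.

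Before stopping, the posterior is at most $2^{1-0.9d}$, so Lemma B.1 applies to the next segment. At most one flag equals $1$, so the flags have joint entropy at most $\ln(J+1)$. By the chain rule and Lemma B.1(b), for large $d$,
$$I(s;G)\le3J\varepsilon^2B/d+3n\gamma+\ln(J+1)\le3J\varepsilon^2B/d+d/144+2.\tag{8}$$

A stopped transcript names a set of at most $2^{0.9d}$ points that contains $s$ with conditional probability at least $1/2$. Fact A.3 gives $\Pr[\text{stop}]\le29(I(s;G)+1)/d$.

If the transcript has not stopped before a segment, then given the transcript, each output in that segment is a function of the segment's examples. Lemma B.1(a) therefore gives $\mathbb E\hat w_t(s)\le\Pr[\text{stop}]+\gamma$ for every $t$. It follows that $I(s;G)+1\ge d/60$ for large $d$.

By (8), $3J\varepsilon^2B/d\ge d/120$ for large $d$. The bound on $J$ now gives $Bn\ge10^{-5}d^3/\varepsilon^4$. ∎

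## C Missing proofs in Section 6

### C.1 A charging lemma

Two points of $\{\pm1\}^k$ form an edge if they differ in one coordinate.

**Lemma C.1.** *Let $Y\subseteq\{\pm1\}^k$ and $\nu:Y\to\{0,1,2,\dots\}$. Suppose that whenever $U\subseteq Y$ shatters a set $I$ of coordinates, some $y\in U$ has $\nu(y)\ge|I|$. Then each edge of $Y$ can be charged to one of its endpoints so that every $y$ receives at most $\nu(y)$ charges.*

*Proof.* Let $e(U)$ count the edges inside $U$. By Hall's theorem, it suffices to show that $e(U)\le\sum_{y\in U}\nu(y)$ for all $U\subseteq Y$.

Let $U_+$ and $U_-$ be the slices of $U$ along the last coordinate. Define
$$\mathrm{sh}(U)=\mathrm{sh}(U_+\cup U_-)\ \cup\ \{I\cup\{k\}:I\in\mathrm{sh}(U_+\cap U_-)\},$$
with $\mathrm{sh}(\emptyset)=\emptyset$, and $\mathrm{sh}(U)=\{\emptyset\}$ for nonempty $U$ when $k=0$. By induction on $k$, the map $\mathrm{sh}$ is monotone, $|\mathrm{sh}(U)|=|U|$, and $U$ shatters every member of $\mathrm{sh}(U)$. Also,
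$$e(U)\le e(U_+\cup U_-)+e(U_+\cap U_-)+|U_+\cap U_-|,$$
so induction gives $e(U)\le\sum_{I\in\mathrm{sh}(U)}|I|$.

Insert the points of $U$ in nondecreasing order of $\nu$. Each new point $y$ adds one set to $\mathrm{sh}$. That set is shattered by the points inserted so far, so its size is at most $\nu(y)$. ∎

### C.2 Proof of Theorem 6.1

The recursion shows that $D(\mathcal V,j)$ is monotone in both arguments and that $D(W)\le D(1)+D(W-1)$.

**The meta learner.** The buffer holds one set of examples for each task since it was last emptied. Let $\mathcal V$ be $\mathbb H$ restricted by each of these sets. Let $j$ count the tasks left in the current window of length $W$, including the present one.

Call a set $A$ of examples with distinct instances *novel* if $\bigcup\mathbb H$ shatters its instances and
$$D(\mathcal V|A,\,j-1)\le D(\mathcal V,j)-|A|.$$
By the recursion, every shattered set of at most $m$ instances has a novel labeling. Let $\nu(S)$ be the largest size of a novel subset of $S$. Then $\nu(S_t)\le D(1)$.

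The meta learner stores a largest novel subset of $S_t$. It empties the buffer at the end of each window and whenever $\mathcal V$ becomes empty.

**The base learner.** For each set of at most $m$ instances, let $Y$ be its labelings by $\bigcup\mathbb H$. The function $\nu$ satisfies the hypothesis of Lemma C.1, so fix a charging of the edges.

To predict at $x$, use the set formed by $x$ and the first $m-1$ instances of $S_t$. If only one labeling fits those $m-1$ examples, follow it. Otherwise two labelings fit and form an edge, and we follow the endpoint that is not charged. An error requires an edge charged to the true labeling. By exchangeability, $\mathbb E\mathcal L_{\mu_t}(w_t)\le\mathbb E\nu(S_t)/m$.

**Error and memory.** Call a run of tasks between emptyings a phase. While $\mathcal V$ stays nonempty, $D(\mathcal V,j)$ is nonnegative and drops by at least $\nu(S_t)$ per task. Those tasks contribute at most $D(W)$ to $\sum_t\nu(S_t)$ in each phase. A task that empties $\mathcal V$ contributes at most $D(1)\le D(W)$ more.

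A phase that empties $\mathcal V$ must cross a change point, so there are at most $N-1$ such phases. Hence
$$\sum_t\nu(S_t)\le D(W)\big(\lceil T/W\rceil+2(N-1)\big)\le3D(W)T/W,$$
and $\mathrm{AER}\le3\varepsilon$. If $W=1$, nothing is carried between tasks. Otherwise the buffer holds at most $D(W)\le2D(W-1)<16B$ examples.

**Lower bound from change.** Given at most $m$ labeled instances, let their *test task* put mass $1/(2m)$ on each and the rest on $x_0$. Each of these instances appears in the sample with probability at most $1/2$.

In every slot, follow a maximizing strategy for $D(M)$, choose the labels uniformly at random, and present the test tasks. The sequence is admissible and uses at least $D(M)$ instances per slot. An unseen label is mispredicted with probability $1/2$. So the expected AER is at least $D(M)/(8mM)$.

**Lower bound from memory.** Now let $W=W'_B$ be finite. Put $D=D(W)\ge8B$, $k=\lceil D/(2W)\rceil$ and $r=\lceil D/(2k)\rceil$.

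Follow a maximizing strategy for $D(W)$, and split each round's instances into groups of size $k$. Every play has at least $(D-W(k-1))/k>D/(2k)$ full groups, hence at least $r$. Give the first $r$ groups independent uniform labels $Y_1,\dots,Y_r\in\{\pm1\}^k$, and label everything else $+1$. The instances of group $a$ are determined by $Y_{<a}$, and all $r$ test tasks lie in one environment.

At each time, present the test task of a fresh uniform group $a$. Fix the seed and measure entropy $\mathrm H$ in bits. The chain rule gives
$$\frac1r\sum_a\mathrm H(Y_a\mid u_t,Y_{<a})=\frac{\mathrm H(Y_1,\dots,Y_r\mid u_t)}r\ge k-\frac Br\ge\frac{3k}4.$$
The sampled positions are independent of the labels and of $u_t$, and they reveal at most $k/2$ labels on average. So at least $k/4$ bits of entropy remain.

By Fano's inequality and concavity, the average error probability over the $k$ labels has binary entropy at least $1/4$. It is therefore at least $1/25$. The expected risk is at least $k/(50m)\ge D/(100mW)$. ∎

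### C.3 Proof of Corollary 6.2

Fix choices $x_t(\sigma_{<t})$ in (1). By Azuma's inequality, the process $\sum_{t,i}\sigma_{t,i}h_{\theta_t}(x_{t,i})$ satisfies Fact A.5 on $\mathbb R^{dT}$ with $v=mL^2$. It remains to bound $\mathbb E\sup\sum_t\langle G_t,\theta_t\rangle$.

By Cauchy–Schwarz, the deviations $\theta_t-\phi_t$ contribute at most $VT\sqrt d$. For the centers, let $a_1=0$ and let $a_{t+1}$ be the projection of $a_t+\eta G_t$ onto the ball of radius $R$. Telescoping $\|a_t-\phi_t\|^2$ within each slot gives
$$\sum_t\langle G_t,\phi_t-a_t\rangle\le2NR^2/\eta+\frac\eta2\sum_t\|G_t\|^2.$$
Since $\mathbb E\langle G_t,a_t\rangle=0$, optimizing $\eta$ bounds the contribution of the centers by $2R\sqrt{dNT}$. Thus $\mathfrak R\le CL\sqrt{d/m}\,(V+2R/\sqrt M)$, and Theorem 5.1 applies. ∎

## D Limitations

The algorithms are not computationally efficient in general. They read the task data, unlike the meta learner of [1], and the windowed ones take $W$ as input. The lower bounds concern the absolute and 0-1 losses. We do not know whether the logarithm in Theorem 5.1 is necessary.

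Theorem 5.3 uses the free clock and seed, and its $M_0$ is doubly exponential in $B$. Theorem 5.4 is tight at the fastest slot length, but it does not determine the whole memory-time curve for parities.
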